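# On the limits of parameter-based relaxations of association schemes, with application to strongly regular graphs and Hadamard matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite programming (SDP) relaxation of de Klerk and Pasechnik depends on an association scheme only through its parameters. We give lower bounds for every relaxation with this property.

Let $N\ge4$ be the order of a Hadamard matrix and let $n=N^2$. For every strongly regular graph with parameters $(N^2,\frac{N(N-1)}2,\frac{N(N-2)}4,\frac{N(N-2)}4)$ there is another with the same parameters such that, under every relabelling, the two share half of their edges up to an error $O(n^{3/2}\log^3n)$. The exponent $3/2$ is optimal. Hence, for these parameters, every parameter-based relaxation overestimates the range of some linear objective by a factor $\Omega(\sqrt n/\log^3n)$. The SDP relaxation loses only $O(\sqrt n)$ for every primitive strongly regular graph.

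For maximization with nonnegative weights we obtain the lower bound $\Omega(n^{1/3}/\log n)$ for the parameters $(q^2(q+2),q(q+1),q,q)$, where $q$ is a prime power. For these parameters it is tight up to the logarithm.

**Keywords:** association schemes, semidefinite programming, strongly regular graphs, Hadamard matrices, discrepancy

**AMS classification:** 90C22, 05E30, 05B20

## 1 Introduction

De Klerk and Pasechnik [5] (see also [4]) gave a uniform SDP relaxation for the problem of finding a best copy of a distance regular graph in a weighted complete graph. Its only input about the graph is the matrix of dual eigenvalues. Gutekunst and Williamson [8] showed that its integrality gap is unbounded for the traveling salesman and cycle covering problems.

A cycle is determined by its parameters, so in that case stronger constraints can in principle close the gap. In general they cannot, as long as they are derived from the parameters: such constraints also hold for all other schemes with those parameters. The best possible relaxation of this kind is the convex hull of all these schemes. It should be distinguished from the convex hull of the relabellings of one scheme, which is the set described in [5, Theorem 5.1].

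In this paper we measure the distance between the two hulls for schemes with two classes, that is, for strongly regular graphs. Suppose that $n$ is the square of a Hadamard order $N\ge 4$, and compare the ranges of linear objectives over the two hulls. We show that the worst ratio among strongly regular graphs on $n$ vertices is $\sqrt n$, up to a factor $O(\log^3n)$ (Section 4). Over the primitive ones, no parameter-based relaxation improves on the worst case of the SDP by more than this factor.

The main step is a statement about Hadamard matrices (Section 3). Given any $\pm1$ matrix of such an order $n$, there is a Hadamard matrix whose inner product with each of its row and column permutations is $O(n^{3/2}\log^3n)$. For comparison, the relative discrepancy of two dense random graphs has order $n^{3/2}\sqrt{\log n}$ [9].

Finally, we consider maximization with nonnegative weights (Section 5). For the parameters $(q^2(q+2),q(q+1),q,q)$, with $q$ a prime power, every parameter-based relaxation loses a factor $\Omega(n^{1/3}/\log n)$.

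The closest earlier result that we know is due to Pikhurko and Verbitsky [12], following work on robust graph isomorphism [3, 11]. They construct graphs at edit distance $(\frac12-o(1))\binom n2$ that are not distinguished by the Weisfeiler–Leman algorithm of dimension $o(\log n)$. They complement blocks at random and sample one vertex from each part. Their Lemma 9 can be applied to the strongly regular graphs of our Section 3, where it gives an error term $O(n^{7/4}\sqrt{\log n})$. We reach the optimal exponent $3/2$ by randomizing a different ingredient of the construction and sampling at all scales. Our results do not extend theirs to higher Weisfeiler–Leman dimension.

The graphs that we use are those of Wallis [14] and Fon-Der-Flaass [6]. The sampling in Section 3 is a form of Maurey's empirical method, as used in [13]. Recovering an assignment from a sample, as in Section 5, is an idea from algorithms for dense problems [1, 7].

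### Notation

We write $[n]=\{1,\dots,n\}$. The symbols $I$, $J$ and $e$ stand for the identity matrix, the all-ones matrix and the all-ones vector, and $\langle W,X\rangle=\operatorname{trace}(W^TX)$. Logarithms are natural unless a base is shown. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Preliminaries on strongly regular graphs

### 2.1 Parameter-based relaxations

Let $G$ be a strongly regular graph on $[n]$ with parameters $(n,k,\lambda,\mu)$ and adjacency matrix $A$. Let $Q$ be the dual eigenvalue matrix of the scheme $\{I,A,J-I-A\}$. We consider four sets of symmetric matrices.

- $\mathcal P(G)$ is the convex hull of the matrices $P^TAP$, where $P$ is a permutation matrix.
- $\mathcal Q(G)$ is the convex hull of the adjacency matrices of all strongly regular graphs on $[n]$ with the parameters of $G$.
- $\mathcal R(G)$ is the relaxation of [5]. It consists of the matrices $X_1$ that extend to a symmetric solution of
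$$X_0=I,\quad X_1,X_2\ge0,\quad X_0+X_1+X_2=J,\quad \sum_{i=0}^2Q_{ij}X_i\succeq0\quad(j=1,2).$$
- $\mathcal D_{n,k}$ is the set of symmetric $X$ with $0\le X\le J-I$ and $Xe=ke$.

The SDP constraints imply $X_1e=ke$ by [5, Theorem 3.1]. Thus
$$\mathcal P(G)\subseteq\mathcal Q(G)\subseteq\mathcal R(G)\subseteq\mathcal D_{n,k}.$$

**Definition 2.1.** *A* parameter-based relaxation *for $G$ is a compact convex set $\mathcal K$ that contains $\mathcal P(G')$ for every strongly regular graph $G'$ with the parameters of $G$. Equivalently, $\mathcal K\supseteq\mathcal Q(G)$.*

We put no restriction on the size of a description of $\mathcal K$. For a symmetric matrix $W$ let
$$\operatorname{range}_W(\mathcal K)=\max_{X\in\mathcal K}\langle W,X\rangle-\min_{X\in\mathcal K}\langle W,X\rangle .$$

**Definition 2.2.** *The* range ratio *$\rho(G,\mathcal K)$ is the least $\rho$ such that $\operatorname{range}_W(\mathcal K)\le\rho\operatorname{range}_W(\mathcal P(G))$ for all symmetric $W$. The* integrality gap *$\gamma(G,\mathcal K)$ is the least $\gamma$ such that $\max_{\mathcal K}\langle W,X\rangle\le\gamma\max_{\mathcal P(G)}\langle W,X\rangle$ for all symmetric $W\ge0$. Either may be infinite.*

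Unlike the integrality gap, the range ratio makes sense for weights of both signs and for both directions of optimization.

### 2.2 The construction of Wallis and Fon-Der-Flaass

**Definition 2.3.** *Let $q\ge2$, $s=qm$ and $r=(s-1)/(q-1)\ge2$. An* affine array *is a list of maps $\ell_1,\dots,\ell_r:[s]\to[q]$ with the following properties:*

*(1) for $a\ne b$, the pair $(\ell_a,\ell_b)$ takes each of its $q^2$ values $s/q^2$ times;*

*(2) for $x\ne y$, one has $\ell_a(x)=\ell_a(y)$ for exactly $(m-1)/(q-1)$ indices $a$.*

Fix an affine array and put $N=r+1$. Let $V=[N]\times[s]$, and call the sets $\{i\}\times[s]$ fibres. We make two kinds of choices:

- for each $i\in[N]$, a bijection $j\mapsto a_{ij}$ from $[N]\setminus\{i\}$ to $[r]$;
- for each $i<j$, a permutation $\sigma_{ij}$ of $[q]$, with $\sigma_{ji}:=\sigma_{ij}^{-1}$.

Define a graph on $V$ by
$$(i,x)\sim(j,y)\iff i\ne j\ \text{ and }\ \sigma_{ij}(\ell_{a_{ij}}(x))=\ell_{a_{ji}}(y).\tag{1}$$

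**Lemma 2.1** ([14, 6]). *For all choices, the graph (1) is strongly regular with*
$$n=sN,\qquad k=rm,\qquad\lambda=\mu=\frac{m(m-1)}{q-1}.\tag{2}$$

*Proof.* A vertex has $m$ neighbours in each other fibre and none in its own. By property (1), two vertices in different fibres have $s/q^2$ common neighbours in each of the $r-1$ remaining fibres, and $(r-1)s/q^2=m(m-1)/(q-1)$. Two vertices $(i,x)\neq(i,y)$ have $m$ common neighbours in fibre $j$ if $\ell_{a_{ij}}(x)=\ell_{a_{ij}}(y)$, and none otherwise. Now use property (2). □

**Example 2.1.** *Let $h_0=e,h_1,\dots,h_{N-1}$ be the rows of a normalized Hadamard matrix of order $N\ge4$. The maps $x\mapsto h_a(x)$, $a\ge1$, form an affine array with $q=2$ and $s=N$. The parameters (2) become*
$$\Big(N^2,\ \frac{N(N-1)}2,\ \frac{N(N-2)}4,\ \frac{N(N-2)}4\Big).\tag{3}$$
*If $A'$ is the adjacency matrix of (1), then $H=J-2A'$ satisfies $H^2=nI$. Thus $H$ is a symmetric Hadamard matrix. Its diagonal blocks equal $J$, and its block $(i,j)$ with $i\neq j$ equals $\pm h_{a_{ij}}h_{a_{ji}}^T$.*

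**Example 2.2.** *Let $q$ be a prime power and $d\ge2$. The nonzero linear forms on $\mathbb F_q^d$, one from each proportionality class, form an affine array with $s=q^d$. For $d=2$ the parameters (2) are $(q^2(q+2),q(q+1),q,q)$.*

### 2.3 Random bijections

Since $r(r-1)\cdots(r-t+1)\ge(r!)^{t/r}\ge(r/3)^t$, we have the following fact:
$$\text{a uniform bijection of $r$-sets takes prescribed values at $t$ distinct points with probability at most }(3/r)^t.\tag{4}$$

A *list system* is a family $C=(C_{ij})_{i\ne j}$ of subsets of $[r]\times[r]$. We write
$$|C|=\sum_{i\ne j}|C_{ij}|,\qquad \operatorname{hit}(C)=\#\{(i,j):i\ne j,\ (a_{ij},a_{ji})\in C_{ij}\}.$$

**Lemma 2.2.** *Let the $N$ bijections $j\mapsto a_{ij}$ be independent and uniform. Fix a nonempty family $\mathcal F$ of list systems and a number $\tau>0$. With probability at least $1-\exp(-\tau)$, every $C\in\mathcal F$ satisfies*
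$$\operatorname{hit}(C)\le36|C|/r^2+2\log|\mathcal F|+2\tau .$$

*Proof.* Fix $C$. For $i<j$ let $D_{ij}=C_{ij}\cup\{(a,b):(b,a)\in C_{ji}\}$, and let $\xi_{ij}$ be the indicator of the event $(a_{ij},a_{ji})\in D_{ij}$. Then $\operatorname{hit}(C)\le2\sum_{i<j}\xi_{ij}$. Different pairs involve different values of the bijections. By (4), any set $F$ of pairs therefore satisfies $\mathbb E\prod_F\xi_{ij}\le\prod_F(9|D_{ij}|/r^2)$. Expanding the product gives
$$\mathbb E\exp(\operatorname{hit}(C)/2)\le\mathbb E\prod_{i<j}(1+2\xi_{ij})\le\prod_{i<j}\big(1+18|D_{ij}|/r^2\big)\le\exp(18|C|/r^2).$$
Apply Markov's inequality and a union bound over $\mathcal F$. □

**Lemma 2.3.** *If $\sigma$ is a uniform permutation of $[q]$ and $f:[q]^2\to[0,1]$, then*
$$\mathbb E\exp\Big(\sum_\alpha f(\alpha,\sigma(\alpha))\Big)\le\exp\Big(\frac6q\sum_{\alpha,\beta}f(\alpha,\beta)\Big).$$

*Proof.* Use $\exp(f)\le1+2f$, expand the product over $\alpha$, and apply (4) to each term. □

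## 3 Hadamard matrices uncorrelated with a given matrix

In this section $H$ is the matrix of Example 2.1, so $n=N^2$ and $r=N-1$. The bijections $j\mapsto a_{ij}$ are independent and uniform, and the $\sigma_{ij}$ are arbitrary. Put $L=\log n$.

Fix a square matrix $M$ of order $\nu\le2n$ with entries in $[-1,1]$. For arbitrary maps $\varphi,\psi:V\to[\nu]$ define $N\times N$ matrices $M_{ij}$ by
$$M_{ij}(x,y)=M\big(\varphi(i,x),\psi(j,y)\big).$$
We wish to bound $\sum_{i\ne j}|h_{a_{ij}}^TM_{ij}h_{a_{ji}}|$ for all $\varphi,\psi$ at once.

A direct union bound is not available: a single term can be as large as $N^2$, while the whole sum should be about $N^3$. Instead we show that the terms of a given size can be recognized from a sample of the values of $\varphi$ and $\psi$. Larger terms need smaller samples.

The orthogonality of the $h_b$ gives
$$\sum_b(w^Th_b)^2\le N^2\qquad(w\in[-1,1]^N),\tag{5}$$
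and consequently
$$\sum_b\|M_{ij}h_b\|^2\le N^3,\qquad\sum_a\|M_{ij}^Th_a\|^2\le N^3,\qquad\sum_{a,b}(h_a^TM_{ij}h_b)^2\le N^4.\tag{6}$$

We begin with a one-sided estimate, which will control the variance of the samples.

**Lemma 3.1.** *With probability at least $1-(1+\log_2N)n^{-N}$, all maps $\varphi,\psi$ satisfy*
$$\sum_{i\ne j}\|M_{ij}h_{a_{ji}}\|^2=O(N^4L^3).$$

*Proof.* For $p_1,\dots,p_N\in[\nu]$ and a map $\psi$, put
$$g_{ij}(b)=\sum_{y=1}^NM\big(p_i,\psi(j,y)\big)h_b(y).$$
It suffices to prove $\sum_{i\ne j}g_{ij}(a_{ji})^2=O(N^3L^3)$ for all $p$ and $\psi$. The lemma then follows by taking $p_i=\varphi(i,x)$ and summing over $x\in[N]$.

Consider a level $t=2^l\sqrt N\le N$, with $l\ge0$ an integer, and put $K=\lceil64N^2L/t^2\rceil$. For $y_1,\dots,y_K\in[N]$ define
$$\tilde g_{ij}(b)=\frac NK\sum_{\kappa=1}^KM\big(p_i,\psi(j,y_\kappa)\big)h_b(y_\kappa),\qquad C_{ij}=[r]\times\{b:|\tilde g_{ij}(b)|\ge3t/4\}.$$
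The list system $C$ is determined by the $p_i$, the $y_\kappa$ and the values $\psi(j,y_\kappa)$. There are at most $(2n)^{3NK}$ choices for these data. Let $\mathcal F_t$ be the family of all list systems that arise in this way and satisfy $|C|\le4N^5/t^2$. This family does not depend on the $a_{ij}$, and $\log|\mathcal F_t|=O(N^3L^2/t^2)$.

Apply Lemma 2.2 with $\tau=NL$, and note that $N\le N^3/t^2$. Except with probability $n^{-N}$,
$$\operatorname{hit}(C)=O(N^3L^2/t^2)\qquad\text{for all }C\in\mathcal F_t.\tag{7}$$
Assume that (7) holds at all levels, of which there are at most $1+\log_2N$.

Now fix $p$, $\psi$ and $t$, and draw the $y_\kappa$ independently and uniformly. By Hoeffding's inequality,
$$\Pr\big[|\tilde g_{ij}(b)-g_{ij}(b)|>t/4\big]\le2\exp\big(-Kt^2/(32N^2)\big)\le2N^{-4}.$$
There are fewer than $N^3$ triples $(i,j,b)$, so some sample has error at most $t/4$ for all of them. For this sample, $(a,b)\in C_{ij}$ implies $|g_{ij}(b)|\ge t/2$. By (5) there are at most $4N^2/t^2$ such $b$ for each $(i,j)$, so $C\in\mathcal F_t$. Moreover, every pair $(i,j)$ with $|g_{ij}(a_{ji})|\ge t$ is counted by $\operatorname{hit}(C)$.

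By (7), the pairs with $t\le|g_{ij}(a_{ji})|<2t$ contribute $O(N^3L^2)$ to the sum of squares. There are $O(L)$ levels, and the pairs with $|g_{ij}(a_{ji})|<\sqrt N$ contribute at most $N^3$. □

**Theorem 3.1.** *Let $N\ge4$ be the order of a Hadamard matrix, let $n=N^2$, and fix a square matrix $M$ of order $\nu\le2n$ with entries in $[-1,1]$. With probability at least $1-\exp(-N)$, the random Hadamard matrix $H$ satisfies*
$$\max_{\varphi,\psi:V\to[\nu]}\ \Big|\sum_{u,v\in V}H_{uv}\,M\big(\varphi(u),\psi(v)\big)\Big|=O(n^{3/2}\log^3n).$$

*Proof.* Write $z_{ij}(a,b)=h_a^TM_{ij}h_b$ and $z_{ij}=z_{ij}(a_{ij},a_{ji})$. The diagonal blocks contribute at most $N^3$, so it is enough to show that $\sum_{i\ne j}|z_{ij}|=O(N^3L^3)$. Put
$$\eta_{ij}=\frac1N\max\big\{\|M_{ij}h_{a_{ji}}\|^2,\ \|M_{ij}^Th_{a_{ij}}\|^2\big\}.$$
Assume that the conclusion of Lemma 3.1 holds for both $M$ and $M^T$. Then $\sum_{i\neq j}\eta_{ij}=O(N^3L^3)$ for all $\varphi,\psi$. The pairs with $|z_{ij}|\le\max\{N,\eta_{ij}\}$ therefore contribute $O(N^3L^3)$.

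For the other pairs, consider a level $t=2^lN\le N^2$, with $l\geq0$ an integer. Put $K=\lceil1000N^2/t\rceil$, and choose an odd integer $R$ with $7L\le R\le9L$. Given $x_1,\dots,x_K,y_1,\dots,y_K\in[N]$, form the estimate
$$\tilde z_{ij}(a,b)=\frac{N^2}{K^2}\sum_{\kappa,\kappa'=1}^Kh_a(x_\kappa)\,M_{ij}(x_\kappa,y_{\kappa'})\,h_b(y_{\kappa'}).$$
Given $R$ such samples, let $\hat z_{ij}(a,b)$ be the median of the $R$ estimates, and set
$$C_{ij}=\{(a,b):|\hat z_{ij}(a,b)|\ge3t/4\}.$$

This list system is determined by the $2KR$ sample points and by the values of $\varphi$ and $\psi$ at these points in each fibre. There are at most $(2n)^{2KR(N+1)}$ choices for these data. Let $\mathcal G_t$ be the family of all list systems that arise in this way and satisfy $|C|\le5N^5/t$. Again the family does not depend on the $a_{ij}$, and $\log|\mathcal G_t|=O(N^3L^2/t)$. By Lemma 2.2 with $\tau=NL$, and since $N\le N^3/t$, except with probability $n^{-N}$ we have
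$$\operatorname{hit}(C)=O(N^3L^2/t)\qquad\text{for all }C\in\mathcal G_t.\tag{8}$$
Assume (8) at all levels. Altogether we have excluded events of probability at most $3(1+\log_2N)n^{-N}\le\exp(-N)$.

Now fix $\varphi$, $\psi$ and $t$. Call a quadruple $(i,j,a,b)$ *tame* if $\|M_{ij}h_b\|^2\le2Nt$ and $\|M_{ij}^Th_a\|^2\le2Nt$. Draw all sample points independently and uniformly.

The estimate $\tilde z_{ij}(a,b)$ has mean $z_{ij}(a,b)$. It is the average of the $K^2$ terms $f(x_\kappa,y_{\kappa'})$, where $f(x,y)=N^2h_a(x)M_{ij}(x,y)h_b(y)$. The covariances of these terms are bounded as follows.

- Terms with no common index are independent.
- Terms that share only $\kappa$ have covariance at most $\mathbb E_x(\mathbb E_yf)^2=N\|M_{ij}h_b\|^2$.
- Terms that share only $\kappa'$ have covariance at most $N\|M_{ij}^Th_a\|^2$.
- Each term has variance at most $N^4$.

For a tame quadruple it follows that
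$$\operatorname{Var}\tilde z_{ij}(a,b)\le\frac{4N^2t}K+\frac{N^4}{K^2}\le\frac{t^2}{160}.$$
By Chebyshev's inequality, one estimate has error greater than $t/4$ with probability at most $1/10$. By Hoeffding's inequality, the median has such an error with probability at most $\exp(-0.32R)<n^{-2}$. There are fewer than $n^2$ quadruples. Hence some choice of samples gives $|\hat z_{ij}(a,b)-z_{ij}(a,b)|\le t/4$ for all tame quadruples.

For this choice, a member of $C_{ij}$ either is not tame or has $|z_{ij}(a,b)|\ge t/2$. By (6), at most $N^2/(2t)$ values of $b$ violate the first condition of tameness, and at most as many values of $a$ violate the second. Using (6) once more, and $t\ge N$, we get
$$|C_{ij}|\le\frac{N^3}t+\frac{4N^4}{t^2}\le\frac{5N^3}t .$$
Thus $C\in\mathcal G_t$.

If $t\le|z_{ij}|<2t$ and $|z_{ij}|>\eta_{ij}$, then $(i,j,a_{ij},a_{ji})$ is tame, and so $(i,j)$ is counted by $\operatorname{hit}(C)$. By (8), such pairs contribute $O(N^3L^2)$ to $\sum|z_{ij}|$. Summing over the $O(L)$ levels completes the proof. □

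**Corollary 3.1.** *Let $N\ge4$ be the order of a Hadamard matrix and let $n=N^2$. For every Hadamard matrix $H_0$ of order $n$ there is a Hadamard matrix $H$ of order $n$ with the following property. Every matrix obtained from $H_0$ by permuting and negating rows and columns agrees with $H$ in $n^2/2+O(n^{3/2}\log^3n)$ positions.*

*Proof.* Apply Theorem 3.1 to $M=\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix}$. □

The exponent $3/2$ cannot be lowered. Indeed, by Khintchine's inequality, random column signs followed by the best row signs produce $n^2/2+\Omega(n^{3/2})$ agreements between any two $\pm1$ matrices.

## 4 The range ratio of parameter-based relaxations

### 4.1 A lower bound for all relaxations

**Theorem 4.1.** *Let $N\ge4$ be the order of a Hadamard matrix. Let $G$ be any strongly regular graph with parameters (3) and adjacency matrix $A$. There is a strongly regular graph with the same parameters whose adjacency matrix $A'$ satisfies*
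$$\Big|\langle A',P^TAP\rangle-\frac{nk}2\Big|=O(n^{3/2}\log^3n)\qquad\text{for all permutation matrices }P.\tag{9}$$
*Consequently, every parameter-based relaxation $\mathcal K$ for $G$ has*
$$\rho(G,\mathcal K)=\Omega\big(\sqrt n/\log^3n\big).$$

*Proof.* Apply Theorem 3.1 with $M=A$, and put $A'=(J-H)/2$. By Example 2.1, $A'$ has parameters (3). Since $\langle A',P^TAP\rangle=\frac12\big(nk-\langle H,P^TAP\rangle\big)$, we obtain (9).

Take $W=A'$. Then (9) gives $\operatorname{range}_W(\mathcal P(G))=O(n^{3/2}\log^3n)$. On the other hand, $\mathcal Q(G)$ contains $A'$, where the objective value is $nk$. It also contains the barycentre $\frac k{n-1}(J-I)$ of $\mathcal P(G)$, where the value is $nk^2/(n-1)<nk/2$. Hence
$$\operatorname{range}_W(\mathcal K)\ge\operatorname{range}_W(\mathcal Q(G))\ge nk/2=\Omega(n^2),\tag{10}$$
as required. □

### 4.2 An upper bound for the SDP relaxation

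We show next that Theorem 4.1 is sharp up to the logarithms. Bollobás and Scott [2] proved that two graphs with densities bounded away from $0$ and $1$ have relative discrepancy $\Omega(n^{3/2})$. The following theorem is a weighted statement of the same kind. Its strategy, to place half of the vertices at random and optimize over the others, also underlies the $O(\sqrt n)$ approximation algorithm of [10] for nonnegative weights.

**Theorem 4.2.** *Let $G$ be a $k$-regular graph on $n\ge5$ vertices with $\min\{k,n-1-k\}\ge\sqrt{n-1}$. Then $\rho(G,\mathcal D_{n,k})=O(\sqrt n)$.*

*Proof.* Passing to complements, we may assume that $\delta:=k/(n-1)\le1/2$. Adding to $W$ a diagonal matrix, or a matrix $ce^T+ec^T$, changes the objective by a constant on $\mathcal D_{n,k}$. We may therefore assume that $W$ has zero diagonal and zero row sums. Let $X\in\mathcal D_{n,k}$ maximize $S=\sum_{x,y}|W_{xy}|X_{xy}$. Then $\operatorname{range}_W(\mathcal D_{n,k})\le2S$.

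Put $p=\lfloor n/2\rfloor$. Let $x_1,x_1',\dots,x_p,x_p'$ and $u_1,u_1',\dots,u_p,u_p'$ be the initial segments of two independent uniform orderings of $[n]$. For $\varepsilon\in\{\pm1\}^p$, place the vertices $u_i,u_i'$ of $G$ at $x_i,x_i'$ if $\varepsilon_i=1$, and at $x_i',x_i$ otherwise. The objective value $f(\varepsilon)$ of this copy of $G$ is a multilinear polynomial of degree at most two. The coefficient of $\varepsilon_i\varepsilon_j$ is $w_{ij}b_{ij}/2$, where
$$w_{ij}=W_{x_ix_j}-W_{x_ix_j'}-W_{x_i'x_j}+W_{x_i'x_j'},$$
and $b_{ij}$ is the same expression in $A$ and the $u$'s.

Split $[p]$ into parts $\mathcal I,\mathcal J$ whose sizes differ by at most one. Then
$$f(\varepsilon_{\mathcal I},\varepsilon_{\mathcal J})-f(-\varepsilon_{\mathcal I},\varepsilon_{\mathcal J})-f(\varepsilon_{\mathcal I},-\varepsilon_{\mathcal J})+f(-\varepsilon_{\mathcal I},-\varepsilon_{\mathcal J})=2\sum_{i\in\mathcal I,\,j\in\mathcal J}w_{ij}b_{ij}\varepsilon_i\varepsilon_j,$$
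and the left side is at most $2\operatorname{range}_W(\mathcal P(G))$. Choose $\varepsilon_{\mathcal J}$ at random and then $\varepsilon_{\mathcal I}$ optimally. Khintchine's inequality gives
$$\operatorname{range}_W(\mathcal P(G))\ge\frac1{\sqrt3}\sum_{i\in\mathcal I}\Big(\sum_{j\in\mathcal J}w_{ij}^2b_{ij}^2\Big)^{1/2}.$$

Let $\xi_{ij}$ be the indicator of $b_{ij}\ne0$, and put $\theta_{ij}=X_{x_ix_j}$ and $D_i=1+\sum_{j\in\mathcal J}\xi_{ij}\theta_{ij}$. Since $b_{ij}$ is an integer and $0\le\theta_{ij}\le1$, the Cauchy–Schwarz inequality yields
$$\operatorname{range}_W(\mathcal P(G))\ge\frac1{\sqrt3}\sum_{i\in\mathcal I,\,j\in\mathcal J}|w_{ij}|\,\theta_{ij}\,\xi_{ij}\,D_i^{-1/2}.\tag{11}$$

We bound the expectation of each term. Condition on the eight vertices with index $i$ or $j$. For $j'\ne j$ the variables $\theta_{ij'}$ and $\xi_{ij'}$ are then independent, with means at most $k/(n-4)$ and $4k/(n-4)$. So the conditional mean of $D_i$ is $O(1+k^2/n)=O(k^2/n)$. By Jensen's inequality and the independence of the two orderings, the term has expectation at least
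$$\Omega(\sqrt n/k)\cdot\mathbb E\big[|w_{ij}|\theta_{ij}\big]\cdot\mathbb E\,\xi_{ij}.\tag{12}$$

Because $W$ has zero diagonal and zero row sums,
$$\mathbb E[w_{ij}\mid x_i,x_j]=\Big(1+\frac2{n-2}+\frac2{(n-2)(n-3)}\Big)W_{x_ix_j}.$$
Hence $\mathbb E[|w_{ij}|\theta_{ij}]\ge S/n^2$. The same identity applied to $A-\delta(J-I)$ gives $\mathbb E|b_{ij}|\ge2\delta(1-\delta)\ge\delta$. As $|b_{ij}|\le2$, we have $\mathbb E\,\xi_{ij}\ge\delta/2$.

Thus (12) is $\Omega(Sn^{-5/2})$. There are $\Omega(n^2)$ terms in (11), so $\operatorname{range}_W(\mathcal P(G))=\Omega(S/\sqrt n)$. □

**Corollary 4.1.** *Every primitive strongly regular graph $G$ satisfies $\rho(G,\mathcal R(G))=O(\sqrt n)$, and every strongly regular graph satisfies $\rho(G,\mathcal Q(G))=O(\sqrt n)$. If $G$ has parameters (3), with $N\ge4$ the order of a Hadamard matrix, then every parameter-based relaxation $\mathcal K$ satisfies*
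$$\rho(G,\mathcal R(G))\le O(\log^3n)\cdot\rho(G,\mathcal K).$$

*Proof.* A primitive strongly regular graph and its complement have diameter two, so both have valency at least $\sqrt{n-1}$ and Theorem 4.2 applies. An imprimitive one is a disjoint union of equal cliques or the complement of such a union. It is determined by its parameters, so $\mathcal Q(G)=\mathcal P(G)$. Graphs with parameters (3) are primitive, since $0<\mu<k$. The last claim now follows from Theorem 4.1. □

The bound (10) holds for the adjacency matrix $W=A'$ of any graph with parameters (3). By Theorem 4.2, the values $\langle A',P^TAP\rangle$ then have range $\Omega(n^{3/2})$. So the exponent $3/2$ in (9) is optimal.

## 5 Maximization with nonnegative weights

For $W\ge0$, the objective is at most $\langle W,J-I\rangle$ on $\mathcal D_{n,k}$. At the barycentre of $\mathcal P(G)$ it equals $\frac k{n-1}\langle W,J-I\rangle$. Hence
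$$\gamma(G,\mathcal R(G))\le\gamma(G,\mathcal D_{n,k})\le\frac{n-1}k.\tag{13}$$
A large integrality gap therefore requires sparse graphs, and we now use the construction (1) with a general $q$.

In this section the $a_{ij}$ are fixed, and the permutations $\sigma_{ij}$ $(i<j)$ are independent and uniform. Let $A'$ be the adjacency matrix of (1), and note that $n\ge16$. Fix the adjacency matrix $A$ of any $k$-regular graph on $[n]$, with $n$ and $k$ as in (2).

For a set $E$ of unordered pairs of fibres, let $A'_E$ be obtained from $A'$ by keeping only the blocks $(i,j)$ and $(j,i)$ with $\{i,j\}\in E$. For bijections $\varphi,\psi:V\to[n]$ put
$$F_E(\varphi,\psi)=\sum_{u,v\in V}A'_E(u,v)\,A\big(\varphi(u),\psi(v)\big).$$
Note that $F_E(\varphi,\psi)=F_E(\psi,\varphi)$.

Given a set $E'$ of pairs of fibres and a set $S\subseteq V$, the *response* to $(E',S,\varphi|_S)$ is the bijection $\psi'$ that maximizes
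$$\sum_{u\in S}\sum_{v\in V}A'_{E'}(u,v)\,A\big(\varphi(u),\psi'(v)\big),$$
with ties broken by a fixed order. It depends on the random graph only through the $\sigma_{ij}$ with $\{i,j\}\in E'$. The next lemma shows that a response can also do well on the remaining pairs.

**Lemma 5.1.** *Put $\Delta=3nm\log n$. For every outcome of $A'$, every $E$, and all bijections $\varphi,\psi$, there are $E'\subseteq E$ and $S\subseteq V$ with $|S|\le2n/m$ such that the response $\psi'$ to $(E',S,\varphi|_S)$ satisfies*
$$F_{E\setminus E'}(\varphi,\psi')\ge\tfrac1{64}F_E(\varphi,\psi)-2\Delta .$$

*Proof.* We use the following Chernoff bound. If $Y$ is a sum of independent random variables with values in $[0,m]$, then each of the events
$$Y>2\,\mathbb EY+\Delta/n,\qquad Y<\tfrac12\mathbb EY-\Delta/n$$
has probability at most $n^{-3}$. This follows from $\mathbb E\exp(Y/m)\le\exp(2\mathbb EY/m)$ and $\mathbb E\exp(-Y/m)\le\exp(-\mathbb EY/(2m))$.

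For $v\in V$ and $w\in[n]$ put $c_E(v,w)=\sum_uA'_E(u,v)A(\varphi(u),w)$. Then $F_E(\varphi,\chi)=\sum_vc_E(v,\chi(v))$ for every bijection $\chi$.

Place each pair of $E$ in $E'$ independently with probability $1/2$. A pair of fibres contributes at most $m$ to $c_E(v,w)$. By a union bound over $2n^2$ events, some choice of $E'$ satisfies
$$\min\{c_{E'}(v,w),\ c_{E\setminus E'}(v,w)\}\ge\tfrac14c_E(v,w)-\Delta/n\qquad\text{for all }v,w.\tag{14}$$

Next place each vertex in $S$ independently with probability $1/m$, and put
$$\tilde c(v,w)=m\sum_{u\in S}A'_{E'}(u,v)A(\varphi(u),w).$$
With probability at least $1/2-2/n>0$ we have $|S|\le2n/m$ and
$$\tfrac12c_{E'}(v,w)-\Delta/n\le\tilde c(v,w)\le2c_{E'}(v,w)+\Delta/n\qquad\text{for all }v,w.\tag{15}$$

For such a set $S$, the choice of $\psi'$ together with (14) and (15) gives
$$2F_E(\varphi,\psi')+\Delta\ \ge\ \sum_v\tilde c(v,\psi'(v))\ \ge\ \sum_v\tilde c(v,\psi(v))\ \ge\ \tfrac18F_E(\varphi,\psi)-\tfrac32\Delta .$$
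Finally, (14) gives $F_{E\setminus E'}(\varphi,\psi')\ge\frac14F_E(\varphi,\psi')-\Delta$. The two inequalities imply the lemma. □

**Theorem 5.1.** *Fix an affine array, and let $A$ be the adjacency matrix of a $k$-regular graph on $n$ vertices, with $n,k$ as in (2). With probability at least $1-1/n$, the random strongly regular graph $A'$ satisfies*
$$\max_P\,\langle A',P^TAP\rangle=O\Big(\frac{nk}q+nm\log n\Big).$$

*Proof.* Let $\Gamma$ be the set of all unordered pairs of fibres. A *description* is a tuple $(E_1,E_2,S_1,\varphi_1,S_2)$, where $E_1,E_2\subseteq\Gamma$ are disjoint, $S_1,S_2\subseteq V$ have size at most $2n/m$, and $\varphi_1:S_1\to[n]$. The number $T$ of descriptions satisfies
$$\log T=O\big(N^2+(n/m)\log n\big).$$
Given a description, let $\psi'$ be the response to $(E_1,S_1,\varphi_1)$, and let $\varphi'$ be the response to $(E_2,S_2,\psi'|_{S_2})$. Put $E_3=\Gamma\setminus(E_1\cup E_2)$.

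Fix a description and condition on the $\sigma_{ij}$ with $\{i,j\}\in E_1\cup E_2$. This determines $\varphi'$ and $\psi'$, while the other $\sigma_{ij}$ remain independent and uniform. Let $U_{ij}^\alpha=\{(i,x):\ell_{a_{ij}}(x)=\alpha\}$, a set of $m$ vertices, and put
$$f_{ij}(\alpha,\beta)=\sum_{u\in U_{ij}^\alpha}\ \sum_{v\in U_{ji}^\beta}\Big(A\big(\varphi'(u),\psi'(v)\big)+A\big(\varphi'(v),\psi'(u)\big)\Big)\in[0,2m^2].$$
Then
$$F_{E_3}(\varphi',\psi')=\sum_{i<j,\ \{i,j\}\in E_3}\ \sum_\alpha f_{ij}(\alpha,\sigma_{ij}(\alpha)).$$
Since $\varphi'$ and $\psi'$ are bijections, $\sum_{i<j}\sum_{\alpha,\beta}f_{ij}(\alpha,\beta)\le nk$. Lemma 2.3 therefore gives
$$\mathbb E\exp\Big(\frac{F_{E_3}(\varphi',\psi')}{2m^2}\Big)\le\exp\Big(\frac6q\cdot\frac{nk}{2m^2}\Big).$$
By Markov's inequality and a union bound, with probability at least $1-1/n$ every description satisfies
$$F_{E_3}(\varphi',\psi')\le\frac{6nk}q+2m^2\log(nT)=O\Big(\frac{nk}q+nm\log n\Big).\tag{16}$$
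Here we used $m^2N^2\le2nk/q$, which follows from $mN=n/q$ and $mN\le2k$.

Assume (16), and let $\varphi$ be any bijection. Apply Lemma 5.1 to $\Gamma$ and $(\varphi,\varphi)$, obtaining $E_1,S_1,\psi'$. Apply it again to $\Gamma\setminus E_1$ and $(\psi',\varphi)$, obtaining $E_2,S_2,\varphi'$. Then $(E_1,E_2,S_1,\varphi|_{S_1},S_2)$ is a description with responses $\psi',\varphi'$, and
$$F_{E_3}(\varphi',\psi')\ge\tfrac1{4096}F_\Gamma(\varphi,\varphi)-3\Delta .$$
The numbers $F_\Gamma(\varphi,\varphi)$ are exactly the inner products $\langle A',P^TAP\rangle$, so the theorem follows from (16). □

**Corollary 5.1.** *Let $q$ be a prime power and $d\ge2$. Let $G$ be any strongly regular graph with the parameters (2) for $s=q^d$, and let $\mathcal K$ be a parameter-based relaxation for $G$.*

*1. If $d=2$, then $\gamma(G,\mathcal K)=\Omega(n^{1/3}/\log n)$, while $\gamma(G,\mathcal R(G))=O(n^{1/3})$.*

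*2. If $d\ge3$, then $\gamma(G,\mathcal K)=\Omega(q)$, while $\gamma(G,\mathcal R(G))\le2q$.*

*Proof.* Take $W=A'$ from Theorem 5.1. Since $A'\in\mathcal K$, the maximum over $\mathcal K$ is at least $nk$. Since $k=rm$, the maximum over $\mathcal P(G)$ is $nk\cdot O(1/q+(\log n)/r)$.

For $d=2$ we have $r=q+1$ and $q\le n^{1/3}\le2q$. For $d\ge3$ we have $\log n\le2d\log q=O(q^{d-2})=O(r/q)$. This proves the lower bounds. The upper bounds follow from (13), because $n/k=qN/r\le2q$. □

### Remarks

1. The failure probability in Theorem 3.1 is small enough for a union bound over pairs of independent samples. Thus there are $\lfloor\exp(\sqrt n/2)\rfloor$ strongly regular graphs with parameters (3), any two of which satisfy (9).

2. Sampling one vertex per fibre, as in [12], leads to an error term $O(ns\log n)$ in Theorem 5.1 in place of $O(nm\log n)$. For $d=2$ that term exceeds the trivial bound $nk$.

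3. Our lower bounds say nothing about relaxations that use the scheme itself, such as the completely positive formulation in [5, Theorem 5.1]. Nor do they apply to schemes that are determined by their parameters, such as those of cycles and complete multipartite graphs.

4. We have not determined the right power of $\log n$ in Theorem 4.1. We also do not know the worst value of $\gamma(G,\mathcal Q(G))$ over all strongly regular graphs. It is at most $\sqrt{n-1}$ by (13) and the proof of Corollary 4.1, and it is $\Omega(n^{1/3}/\log n)$ for infinitely many $n$. By (13), any improvement of the exponent $1/3$ requires graphs with $k=o(n^{2/3})$.
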